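# A short convergence proof for an inertial projection and contraction method for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of weak convergence for the inertial projection and contraction method of Thong, Vuong, Anh and Muu. Their theorem concerns a solvable variational inequality in a Hilbert space whose operator is pseudo-monotone, is Lipschitz continuous on bounded sets, and has a weakly lower semicontinuous norm. As stated, the theorem needs a correction, because the iterates can be unbounded. Under exactly these hypotheses we prove that every bounded run converges weakly to a solution. All runs are bounded if the operator is globally Lipschitz continuous, or if one coefficient of the method is replaced by its positive part. The proof rests on a sum-of-squares energy and a direct argument for weak cluster points. In the same cases, the energy gives an $O(1/n)$ bound for the smallest squared residual and, under strong pseudo-monotonicity, linear convergence for every inertial factor in $[0,1/3)$.

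**Keywords** Variational inequality · projection and contraction method · inertia · pseudo-monotonicity · convergence rate

**Mathematics Subject Classification (2020)** 65K15 · 47J20 · 47J25

## 1 Introduction

Variational inequalities (VIs) describe equilibria in markets, traffic networks and mechanics. The projection and contraction method [7,14] solves them with one projection onto the feasible set per iteration, and an inertial version was studied in [5]. Thong, Vuong, Anh and Muu [15] combined inertia with the adaptive step-sizes of Liu and Yang [9]. Their main result [15, Theorem 1] asserts weak convergence to a solution when solutions exist and the operator $F$ on the Hilbert space $H$ satisfies:

- **(A1)** $F$ is pseudo-monotone on $H$;
- **(A2)** $F$ is Lipschitz continuous on every bounded subset of $H$;
- **(A3)** $x\mapsto\|Fx\|$ is sequentially weakly lower semicontinuous.

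The proofs of such results known to us have two laborious parts. The first treats the inertia. It uses an energy with a negative term, bounds that energy from below, and then applies the Alvarez–Attouch summation argument [1] to show that the distance to each solution converges. This is the route of [15], of the general theory of Maulén, Fierro and Peypouquet [10, Theorem 4], and of the recent paper [13, Lemma 4.2]. The second part identifies the weak cluster points. Following Vuong [16], one constructs a vanishing sequence of perturbations of a test point and passes to the limit in the dual inequality; see [15] and [17, Lemma 4.4].

We shorten both parts. After a change of variable the energy is a sum of two squares, of which only one depends on the solution. No lower bound or summation lemma is then needed. For the cluster points we use a single ball of fixed radius in place of the sequence of perturbations. The whole proof uses only elementary facts about Hilbert spaces.

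The statement of [15, Theorem 1] cannot be proved literally, because it is false: under (A1)–(A3) the iterates may tend to infinity. Assuming only (A1)–(A3) and solvability, we prove its conclusion for every bounded run. Since weakly convergent sequences are bounded, this covers every instance in which the conclusion is true. We also prove it for all runs when $F$ is globally Lipschitz continuous. Finally, we prove it for all runs, with no additional hypothesis, when the contraction coefficient is replaced by its positive part.

Several ingredients are borrowed. The change of variable is familiar from the heavy-ball method [6], and the threshold $1/3$ goes back to [1]. Taking the positive part amounts to projecting onto a half-space, as is usual in separator-projection methods [2,8]. The cluster point lemma combines Minty's segment argument [4,11] with Vuong's idea of moving the test point along the operator value [16]; a related neighbourhood argument appears in [3]. The last lines of the convergence proof are Opial's argument [12].

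Section 2 fixes notation and proves the cluster point lemma. Section 3 contains the algorithm, the main theorem and the $O(1/n)$ estimate. Linear convergence is treated in Section 4, the counterexamples are in Section 5, and Section 6 concludes.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$. The problem is to find $p\in C$ with
$$\langle Fp,x-p\rangle\ge0\quad\forall x\in C.$$
As in [15], its solution set $\Omega$ is always assumed nonempty.

**Definition 1** The operator $F$ is *pseudo-monotone* on $D\subset H$ if, for $x,y\in D$,
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0 .$$
It is *$\kappa$-strongly pseudo-monotone* on $D$, where $\kappa>0$, if the same premise implies $\langle Fy,y-x\rangle\ge\kappa\|y-x\|^2$.

Recall that $C$ is weakly closed, and that the metric projection $P_C$ is nonexpansive and satisfies
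$$\langle y-P_Cy,\,P_Cy-x\rangle\ge0\quad\forall y\in H,\ x\in C.\tag{1}$$

**Lemma 1** *Let $F$ be continuous and satisfy (A1) and (A3). Suppose that $y_k\in C$, $y_k\rightharpoonup z$ and*
$$\limsup_{k\to\infty}\,\langle Fy_k,y_k-x\rangle\le0\quad\forall x\in C.\tag{2}$$
*Then $z\in\Omega$.*

*Proof* We have $z\in C$. Suppose that $\langle Fz,z-w\rangle>0$ for some $w\in C$. By continuity, for small $\tau\in(0,1)$ the point $x=z+\tau(w-z)\in C$ satisfies
$$\lim_{k\to\infty}\langle Fx,y_k-x\rangle=\tau\langle Fx,z-w\rangle>0 .$$
Since $\{y_k\}$ is bounded, the functions $y\mapsto\langle Fy,y_k-y\rangle$ are continuous at $x$ uniformly in $k$. Hence there are $\rho>0$ and $k_0$ such that
$$\langle F(x+h),\,y_k-x-h\rangle>0\qquad\text{for }\|h\|\le\rho,\ k\ge k_0 .$$
By (A1), $\langle Fy_k,h\rangle\le\langle Fy_k,y_k-x\rangle$ for these $h$ and $k$. Maximizing over $h$ gives
$$\rho\|Fy_k\|\le\langle Fy_k,y_k-x\rangle\qquad\text{for }k\ge k_0 .$$
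So $Fy_k\to0$ by (2), and $Fz=0$ by (A3). This contradicts $\langle Fz,z-w\rangle>0$. ∎

## 3 The Algorithm and Convergence Analysis

We keep the notation of [15], except that the direction called $\Omega_n$ there is written $d_n$.

**Algorithm 1** ([15])

**Step 0.** Choose $\varphi_0,\varphi_1\in H$, $\nu_1>0$, $\mu\in(0,1)$, $\theta\in[0,1/3)$, and $\alpha_n\ge0$ with $\sum_n\alpha_n<\infty$. Put $n=1$.

**Step 1.** Form
$$t_n=\varphi_n+\theta(\varphi_n-\varphi_{n-1}),\qquad s_n=P_C(t_n-\nu_nFt_n),\qquad r_n=t_n-s_n .$$
Stop if $r_n=0$.

**Step 2.** Form
$$d_n=r_n-\nu_n(Ft_n-Fs_n),\qquad \eta_n=\frac{\langle r_n,d_n\rangle}{\|d_n\|^2},\qquad \varphi_{n+1}=t_n-\eta_nd_n,$$
$$\nu_{n+1}=\min\left\{\frac{\mu\|r_n\|}{\|Ft_n-Fs_n\|},\ \nu_n+\alpha_n\right\}.\tag{3}$$
Here $\eta_n=0$ if $d_n=0$, and the quotient in (3) is $+\infty$ if $Ft_n=Fs_n$. Increase $n$ by one and return to Step 1.

**Algorithm 1⁺** is the same, with $\eta_n$ redefined as the positive part of the value above.

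If either algorithm stops, then $s_n\in\Omega$ by (1). We therefore consider infinite runs. The next two lemmas apply to both algorithms.

Inequality (1) with $y=t_n-\nu_nFt_n$ reads
$$\nu_n\langle Fs_n,s_n-x\rangle\le\langle d_n,s_n-x\rangle\quad\forall x\in C.\tag{4}$$
Introduce the variables
$$u_n=\frac{\theta}{1-\theta}(\varphi_n-\varphi_{n-1}),\qquad z_n=\varphi_n+u_n,\qquad v_n=z_{n+1}-z_n .$$
Since $(1-\theta)z_n=\varphi_n-\theta\varphi_{n-1}$, we have
$$(1-\theta)v_n=\varphi_{n+1}-t_n=-\eta_nd_n,\qquad u_{n+1}=\theta(z_{n+1}-\varphi_n)=\theta(u_n+v_n).\tag{5}$$
For $p\in\Omega$ define the energy
$$E_n(p)=\|z_n-p\|^2+\|u_n\|^2 ,$$
and note that $\|\varphi_n-p\|^2\le2E_n(p)$.

**Lemma 2** *Let $F$ be pseudo-monotone on $C$ and let $p\in\Omega$. If $\eta_n\ge0$, then*
$$E_{n+1}(p)\le E_n(p)-(1-3\theta)\left(\|u_n\|^2+\|v_n\|^2\right).\tag{6}$$

*Proof* If $\eta_n>0$, its definition gives $\langle d_n,\varphi_{n+1}-s_n\rangle=0$. Then (4) and pseudo-monotonicity yield
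$$\langle d_n,\varphi_{n+1}-p\rangle=\langle d_n,s_n-p\rangle\ge\nu_n\langle Fs_n,s_n-p\rangle\ge0 .$$
By (5), $\langle v_n,\varphi_{n+1}-p\rangle\le0$. This also holds if $\eta_n=0$, because then $v_n=0$. Therefore
$$\|z_{n+1}-p\|^2-\|z_n-p\|^2=2\langle v_n,z_{n+1}-p\rangle-\|v_n\|^2\le2\langle v_n,u_{n+1}\rangle-\|v_n\|^2 .$$
Put $a=\|v_n\|$ and $b=\|u_n\|$. By (5), $\|u_{n+1}\|\le\theta(a+b)$. Using $\theta^2\le\theta/3$, we get
$$\begin{aligned}E_{n+1}(p)-E_n(p)&\le2\theta a(a+b)+\tfrac{\theta}{3}(a+b)^2-a^2-b^2\\&=-(1-3\theta)(a^2+b^2)-\tfrac{2\theta}{3}(a-2b)^2 .\qquad∎\end{aligned}$$

**Lemma 3** *Suppose that $F$ is Lipschitz continuous on $H$, or that (A2) holds and $\{\varphi_n\}$ is bounded. Fix $q\in(\mu,1)$. Then $\inf_n\nu_n>0$, and there is $n_0$ such that*
$$\eta_n>0,\qquad\|d_n\|\le2\|r_n\|,\qquad(1-q^2)\|r_n\|^2\le\|v_n\|^2\qquad\forall n\ge n_0.\tag{7}$$

*Proof* The positive sequence $\nu_n+\sum_{k\ge n}\alpha_k$ is nonincreasing, so $\{\nu_n\}$ converges. Under the second hypothesis, $\{t_n\}$, $\{Ft_n\}$ and hence $\{s_n\}$ are bounded. Under either hypothesis there is thus $L>0$ with $\|Ft_n-Fs_n\|\le L\|r_n\|$ for all $n$. Induction in (3) gives $\nu_n\ge\min\{\nu_1,\mu/L\}$. Hence $\nu_n/\nu_{n+1}\to1$, and for large $n$
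$$\|r_n-d_n\|=\nu_n\|Ft_n-Fs_n\|\le\frac{\mu\nu_n}{\nu_{n+1}}\|r_n\|\le q\|r_n\| .$$
It follows that $\|d_n\|\le2\|r_n\|$ and $\langle r_n,d_n\rangle\ge(1-q)\|r_n\|^2>0$. So $\eta_n>0$, and $\eta_nd_n$ is the point of the line $\mathbb Rd_n$ nearest to $r_n$. By Pythagoras' theorem and (5),
$$\|r_n\|^2=\|\eta_nd_n\|^2+\|r_n-\eta_nd_n\|^2\le\|v_n\|^2+\|r_n-d_n\|^2\le\|v_n\|^2+q^2\|r_n\|^2 .\qquad∎$$

Our results hold in each of the following three cases:

- **(a)** $\{\varphi_n\}$ is generated by Algorithm 1⁺;
- **(b)** $\{\varphi_n\}$ is generated by Algorithm 1, and $F$ is Lipschitz continuous on $H$;
- **(c)** $\{\varphi_n\}$ is generated by Algorithm 1 and is bounded.

**Corollary 1** *Let $F$ be pseudo-monotone on $C$ and satisfy (A2). In each of the cases (a)–(c), the conclusions of Lemma 3 hold, and (6) holds for all $n\ge n_0$ and $p\in\Omega$.*

*Proof* In case (a), Lemma 2 applies at every step, so $\{\varphi_n\}$ is bounded. Hence Lemma 3 applies in all three cases, and then Lemma 2 applies for $n\ge n_0$. ∎

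We can now prove the main result.

**Theorem 1** *Assume (A1)–(A3). In each of the cases (a)–(c), $\{\varphi_n\}$ converges weakly to a point of $\Omega$. In particular, a sequence generated by Algorithm 1 converges weakly to a solution if and only if it is bounded.*

*Proof* By Corollary 1, $E_n(p)$ converges for every $p\in\Omega$, the sequence $\{z_n\}$ is bounded, and $u_n,v_n,r_n,d_n\to0$. Consequently
$$z_n-\varphi_n=u_n\to0,\qquad z_n-s_n=\theta u_n+r_n\to0 .\tag{8}$$
Thus $\{s_n\}$ is bounded. Since $d_n\to0$ and $\inf_n\nu_n>0$, inequality (4) shows that $\{s_n\}$ satisfies (2). By (8) and Lemma 1, the limit of every weakly convergent subsequence of $\{z_n\}$ lies in $\Omega$.

Let $p$ and $p'$ be two such limits. The sequence
$$E_n(p')-E_n(p)=2\langle z_n,p-p'\rangle+\|p'\|^2-\|p\|^2$$
converges. Comparing its limits along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. Hence the bounded sequence $\{z_n\}$ converges weakly to a point of $\Omega$, and by (8) so does $\{\varphi_n\}$.

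The last assertion follows because weakly convergent sequences are bounded. ∎

**Remark 1** The quantity $(1-\theta)E_n(p)$ differs from the energy of [15, Lemma 6] only by a multiple of $\|\varphi_n-\varphi_{n-1}\|^2$. The saving comes from working with $z_n$. Nonnegativity is then evident, and Opial's argument applies directly to the energy, so we never need to show that $\|\varphi_n-p\|$ converges.

The $O(1/n)$ rate of [15, Theorem 2] follows in the same three cases.

**Theorem 2** *Let $F$ be pseudo-monotone on $C$ and satisfy (A2), and let $p\in\Omega$. In each of the cases (a)–(c), with $q$ and $n_0$ as in Lemma 3,*
$$\min_{n_0\le k\le n}\|t_k-s_k\|^2\le\frac{E_{n_0}(p)}{(1-3\theta)(1-q^2)(n-n_0+1)}\qquad\forall n\ge n_0 .$$

*Proof* By Corollary 1, $(1-3\theta)(1-q^2)\|r_k\|^2\le E_k(p)-E_{k+1}(p)$ for $k\ge n_0$. Sum over $k=n_0,\dots,n$. ∎

## 4 A Linear Convergence Analysis

In [15, Theorem 3] the inertial factor is subject to an additional restriction, numbered (21) there. Inequality (6) makes it unnecessary.

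**Theorem 3** *Let $F$ be $\kappa$-strongly pseudo-monotone on $C$ and satisfy (A2), and let $\theta\in[0,1/3)$. In each of the cases (a)–(c), $\{\varphi_n\}$ converges R-linearly to the unique solution $p$. That is, $\|\varphi_n-p\|\le c\lambda^n$ for some $c>0$ and $\lambda\in(0,1)$.*

*Proof* Let $p\in\Omega$ and $n\ge n_0$. Strong pseudo-monotonicity, (4) and (7) give
$$\kappa\nu_n\|s_n-p\|^2\le\langle d_n,s_n-p\rangle\le2\|r_n\|\,\|s_n-p\| .$$
Since $z_n-s_n=\theta u_n+r_n$, we obtain
$$\|z_n-p\|\le\theta\|u_n\|+\Big(1+\frac{2}{\kappa\nu_n}\Big)\|r_n\| .$$
By (7) and $\inf_n\nu_n>0$, there is $K>1$ with $E_n(p)\le K(\|u_n\|^2+\|v_n\|^2)$ for all $n\ge n_0$. Then (6) yields
$$E_{n+1}(p)\le\Big(1-\frac{1-3\theta}{K}\Big)E_n(p)\qquad\forall n\ge n_0 .$$
The rate follows from $\|\varphi_n-p\|^2\le2E_n(p)$. As $p\in\Omega$ was arbitrary, the solution is unique. ∎

## 5 Counterexamples

The proof of [15, Lemma 5] multiplies an inequality by $\eta_n$, which requires $\eta_n\ge0$. That sign is obtained only later and only for large $n$, from a Lipschitz constant on a ball containing the iterates. The existence of this ball is itself deduced from [15, Lemma 5].

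The two examples below show that the gap cannot be closed for any $\theta\in[0,1/3)$. In both, $C=H$, so that $s_n=t_n-\nu_nFt_n$ and $d_n=\nu_nFs_n$.

### 5.1 Divergence with inertia

Let $H=C=\mathbb R$ and $Fx=xe^{|x|}$. This function is continuously differentiable with $F'\ge1$. It is therefore strongly monotone and satisfies (A1)–(A3), and $\Omega=\{0\}$.

**Proposition 1** *Let $\theta\in(0,1/3)$, and let $\mu,\nu_1,\{\alpha_n\}$ be any admissible parameters. Take $\varphi_0=\varphi_1=a>0$ with $\nu_1e^a\ge2$ and $\mu e^{\theta a}\ge2$. Then Algorithm 1 never stops, and $|\varphi_{n+1}|\ge(1+\theta)^{n-1}a$ for all $n\ge1$.*

*Proof* We show by induction that
$$\varphi_nt_n>0,\qquad|t_n|\ge(1+\theta)^{n-1}a,\qquad\nu_ne^{|t_n|}\ge2 .\tag{9}$$
This holds for $n=1$. Assume it for $n$. Then $s_n=(1-\nu_ne^{|t_n|})t_n$ has the sign opposite to that of $t_n$ and $\varphi_n$, and $|s_n|\ge|t_n|$. In particular $r_n\neq0$ and $d_n\ne0$. In one dimension $\eta_nd_n=r_n$, so $\varphi_{n+1}=s_n$. Hence $t_{n+1}=(1+\theta)s_n-\theta\varphi_n$ has the sign of $\varphi_{n+1}$, and $|t_{n+1}|\ge(1+\theta)|s_n|$.

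Moreover,
$$|Ft_n-Fs_n|=|t_n|e^{|t_n|}+|s_n|e^{|s_n|}\le e^{|s_n|}|r_n|,\qquad\nu_n\ge2e^{-|t_n|}\ge\mu e^{-|s_n|}.$$
So (3) gives $\nu_{n+1}\ge\mu e^{-|s_n|}$, and therefore $\nu_{n+1}e^{|t_{n+1}|}\ge\mu e^{\theta|s_n|}\ge2$. This proves (9). The claim follows from $|\varphi_{n+1}|=|s_n|\ge|t_n|$. ∎

For instance, with $\mu=0.5$, $\theta=0.2$ and initial step-size $1$, as in the experiments of [15], one may take $a=7$. Here $|r_n|\ge2a$ for all $n$, and condition (21) of [15] admits every small $\theta>0$. Thus Theorems 2 and 3 of [15] need the same correction as Theorem 1.

### 5.2 Divergence without inertia

Let $\theta=0$, fix the other parameters, and identify $H=C=\mathbb R^2$ with $\mathbb C$. Take
$$Fx=g(|x|)(1+i)x,$$
where $g:[0,\infty)\to(0,\infty)$ is Lipschitz continuous on bounded intervals. Multiplying a monotone operator by a positive function gives a pseudo-monotone one. So (A1)–(A3) hold, and $\Omega=\{0\}$.

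If $\nu_ng(|\varphi_n|)=2$, then $r_n=(2+2i)\varphi_n$ and $s_n=-(1+2i)\varphi_n$, and $d_n$ is a positive multiple of $(1-3i)\varphi_n$. Hence
$$\varphi_{n+1}=\varphi_n+\tfrac25(1-3i)\varphi_n,\qquad|\varphi_{n+1}|=\sigma|\varphi_n|,\qquad\sigma=\sqrt{17/5}>1 .$$

Start from $\varphi_1=1$. Since $\sigma<\sqrt5<\sigma^2$, the radii $\sigma^{n-1}$ and $\sqrt5\,\sigma^{n-1}$, $n\ge1$, are all distinct, and they tend to infinity. Define successively
$$g(\sigma^{n-1})=2/\nu_n,\qquad g(\sqrt5\,\sigma^{n-1})=1 .$$
This is possible because $\nu_n$ depends only on values assigned at earlier stages. Extend $g$ linearly between consecutive radii and as a constant on $[0,1]$. For the resulting operator, Algorithm 1 gives $|\varphi_n|=\sigma^{n-1}\to\infty$.

## 6 Conclusions

For a solvable VI satisfying (A1)–(A3), the method of [15] converges weakly to a solution exactly when its iterates are bounded. Boundedness can fail, but it is guaranteed by global Lipschitz continuity or by taking the positive part of $\eta_n$. In these cases the single inequality (6) underlies weak convergence, the $O(1/n)$ estimate and, under strong pseudo-monotonicity, linear convergence.

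## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Alves, M.M., Geremia, M., Marcavillaca, R.T.: A relative-error inertial-relaxed inexact projective splitting algorithm. arXiv:2002.07878 (2020)
3. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
4. Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)
5. Dong, Q.L., Cho, Y.J., Zhong, L.L., Rassias, Th.M.: Inertial projection and contraction algorithms for variational inequalities. J. Glob. Optim. **70**, 687–704 (2018)
6. Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization. In: Proc. European Control Conference, 310–315 (2015)
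7. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
8. Johnstone, P.R., Eckstein, J.: Projective splitting with forward steps: asynchronous and block-iterative operator splitting. arXiv:1803.07043 (2018)
9. Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)
10. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791 (2022)
11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
12. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
13. Singh, W., Chandok, S.: A modified double inertial subgradient extragradient algorithm for non-monotone variational inequality with applications. arXiv:2603.17407 (2026)
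14. Sun, D.F.: A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl. **91**, 123–140 (1996)
15. Thong, D.V., Vuong, P.T., Anh, P.K., Muu, L.D.: A new projection-type method with nondecreasing adaptive step-sizes for pseudo-monotone variational inequalities. Netw. Spat. Econ. **22** (2022). Statements and numbering refer to the authors' manuscript.
16. Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018); corrigendum **185**, 300–301 (2020)
17. Wang, M., Liu, H., Yang, J.: Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349 (2025)
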